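\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\I{{\rm I}}
\def\1{\mathbf{1}}

\begin{document}
\title{On the Price of Unknown State Noise in Parameter Estimation for a Hidden Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar parameter of a scalar partially observed linear system is estimated on a fixed time interval, with small noises of the same order in both equations. The known efficient estimators use the intensity $b(t)$ of the state noise. We suppose only that $b$ is a measurable function with $0\le b\le B$, and study the smallest worst-case ratio of the asymptotic mean square risk to the efficient risk for known $b$. For smooth coefficients and a positive noiseless signal we find three regimes. If the parameter acts regularly on the logarithmic slope of the signal at all times, but not on its initial level, the ratio is greater than one and bounded in $B$. If the parameter is a pure gain, the ratio is equivalent to $2\kappa\ln B$ as $B\to\infty$, with an explicit constant $2\kappa\approx0.428$. If it acts regularly on both the slope and the initial level, the ratio is of exact order $\ln^3B$.
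\end{abstract}

\section{Introduction}

We observe the first component of the system
\begin{align}
\d X_t&=f(\vartheta,t)Y_t\,\d t+\varepsilon\sigma(t)\,\d W_t,\qquad X_0=0,\quad 0\le t\le1,\label{X}\\
\d Y_t&=a(\vartheta,t)Y_t\,\d t+\varepsilon b(t)\,\d V_t,\qquad\ \ Y_0=y_0>0,\label{Y}
\end{align}
driven by independent Wiener processes $W$ and $V$. The parameter $\vartheta$ belongs to a bounded interval $\Theta=(\alpha,\beta)$, and $\varepsilon\to0$.

When all the coefficients are given, the smallest asymptotic mean square risk is $\varepsilon^2/\I(\vartheta,b)$, where $\I(\vartheta,b)$ is the Fisher information. Under regularity conditions it is attained by the maximum likelihood estimator (MLE), see \cite{K94}. Kutoyants and Zhou \cite{KZ} attain it by a much simpler One-step MLE. Their preliminary estimator does not involve $b(\cdot)$, but the correction does, through the Kalman--Bucy gain. We ask how much of this efficiency survives when $b(\cdot)$ is not given.

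Unknown noise levels are a classical subject of adaptive filtering \cite{M70}. They can be estimated in large samples \cite{K23}, and also when only the observation noise is small \cite{K20}. In the model \eqref{X}--\eqref{Y} they cannot. Even for known $\vartheta$, the centered observations divided by $\varepsilon$ have a law free of $\varepsilon$, and these laws are equivalent for different $b$. This is the scaling remark which \cite{KZ} makes for $y_0=0$ and attributes to Khasminskii. The recent extension \cite{K25} allows an unknown initial value but keeps $b$ known.

We keep the assumption of \cite{KZ} that $b$ is a bounded deterministic function, and reveal only the bound $B$. The \emph{loss of efficiency} of an estimator $\vartheta_\varepsilon$ at a point $\vartheta_0\in\Theta$ is
\[
\lim_{\nu\to0}\ \limsup_{\varepsilon\to0}\ \sup_{|\vartheta-\vartheta_0|<\nu}\ \sup_{0\le b(\cdot)\le B}\ \frac{\I(\vartheta,b)}{\varepsilon^2}\,\Ex_{\vartheta,b}(\vartheta_\varepsilon-\vartheta)^2 .
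\]
Its infimum over all estimators, which may depend on $B$ but not on $b$, is denoted by $\rho(B)$. Our goal is to describe this quantity. The answer depends on the noiseless signal $S$ and its sensitivity $g$:
\[
y_t(\vartheta)=y_0e^{\int_0^ta(\vartheta,s)\d s},\qquad S(\vartheta,t)=f(\vartheta,t)y_t(\vartheta),\qquad g(\vartheta,t)=\frac{\partial\ln S(\vartheta,t)}{\partial\vartheta}.
\]
Under the smoothness and positivity condition $\mathscr R$ of Section 2, we prove the following.
\begin{enumerate}
\item If $g(\cdot,0)\equiv0$ and $\partial g/\partial t$ has no zeros, then $1<\rho(B)\le C$ for all $B>0$ (Theorem \ref{T1}).
\item If $f(\vartheta,t)=\vartheta f_t$ and $a$ is free of $\vartheta$, then $\rho(B)/\ln B\to2\kappa$ as $B\to\infty$ (Theorem \ref{T2}). Here
\begin{equation}\label{kappa}
\kappa=\max_{x>0}\,x^{-2}\,\Ex\,\zeta^2\1_{\{|\zeta|\le x\}}\approx0.214,\qquad\zeta\sim\mathcal N(0,1).
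\end{equation}
\item If neither $g(\cdot,0)$ nor $\partial g/\partial t$ has zeros, then $c\ln^3B\le\rho(B)\le C\ln^3B$ for large $B$ (Theorems \ref{T3} and \ref{T4}).
\end{enumerate}
The two examples of \cite{KZ}, with smooth coefficients, fall under statements 2 and 1. In the third case both the initial level and the slope of the signal carry information, and the price is of larger order than for either source alone. We know of no earlier bounds on $\rho(B)$.

Several ideas are borrowed. The logarithmic price of pointwise adaptation and the selection rule of Section 4 go back to Lepski \cite{L90}; sharp constants for deterministic signals are in \cite{LSp}. Our lower bounds for large $B$ follow the constrained risk principle of \cite{BL}. For Gaussian signals with one unknown smoothness index, the oracle rate can be attained without a logarithm \cite{BB}. The closest problem with independent observations is estimation of a common mean under unknown unequal variances \cite{CDKL,DLLZ,CV}. From there we take the use of tight clusters of observations, and of confidence intervals based on signs and combined over scales. In that problem, in dimension one, the loss can be polynomial in the sample size.

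The construction has two steps. We first compute moment estimators on many subintervals. We then compare them with each other to find where the state noise is weak, and combine those which agree. No filtering equation has to be solved.

\section{Preliminary estimators}

A dot denotes differentiation in $\vartheta$ and a prime differentiation in $t$. We use the following \emph{Conditions}.

\medskip
$\mathscr R$. \emph{The functions $f,a$ are twice continuously differentiable on $[\alpha,\beta]\times[0,1]$, $f>0$, $y_0>0$, and $\sigma$ is continuous and positive.}

$\mathscr S$ (slope). \emph{$g'(\vartheta,t)\ne0$ on $[\alpha,\beta]\times[0,1]$.}

$\mathscr L$ (level). \emph{$g(\vartheta,0)\neq0$, that is $\dot f(\vartheta,0)\ne0$, on $[\alpha,\beta]$.}

\medskip
Condition $\mathscr R$ is assumed throughout. Positive constants $c,C,C_0,\dots$ do not depend on $b$, $B$ or $\varepsilon$. We often omit the argument $\vartheta$. Put
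\[
p=\frac{S^2}{\sigma^2},\qquad q=\frac by,\qquad \mu(J)=\int_Jq^2\,\d t,\qquad \xi_t=\int_0^tq\,\d V .
\]
Then $Y_t=y_t(1+\varepsilon\xi_t)$ and $\d X_t=S(1+\varepsilon\xi_t)\,\d t+\varepsilon\sigma\,\d W_t$. The Fisher information is
\[
\I(\vartheta,b)=\int_0^1pe^2\,\d t,\qquad e(t)=g(t)-\int_0^tp\Gamma e\,\d s,\qquad \Gamma'=q^2-p\Gamma^2,\quad\Gamma(0)=0 .
\]
This is the definition of \cite{KZ}, in whose notation $\Gamma=\gamma_*/y^2$ and $e=\dot M/S$. It is continuous in $\vartheta$, and positive unless $g\equiv0$.

\bigskip
\textbf{Limit model.} Fix $\vartheta=\vartheta_0$, and let $P_{u,b}$ (with expectation $E_{u,b}$) be the law of
\begin{equation}\label{Z}
\d Z_t=(ug(t)+\xi_t)\,\d t+p(t)^{-1/2}\d W_t,\qquad Z_0=0 .
\end{equation}
The observations are in one-to-one correspondence with the process
\[
Z^\varepsilon_t=\varepsilon^{-1}\Big(\int_0^tS(\vartheta_0,s)^{-1}\d X_s-t\Big).
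\]
So any estimator can be written as $\vartheta_\varepsilon=\vartheta_0+\varepsilon U_\varepsilon(Z^\varepsilon)$.

\begin{lemma}\label{L1}
Let $\I=\I(\vartheta_0,b)>0$. Then $\d P_{u,b}/\d P_{0,b}=\exp(u\Delta-u^2\I/2)$, where $\Delta$ is linear in $Z$ and has law $\mathcal N(u\I,\I)$ under $P_{u,b}$. Every unbiased linear estimator of $u$ has variance at least $1/\I$. For every $\phi\in L^2[0,1]$,
\begin{equation}\label{var}
\I\le\int_0^1p(t)\Big(g(t)-\int_0^tq\phi\,\d s\Big)^2\d t+\int_0^1\phi^2\,\d t .
\end{equation}
If $\vartheta_\varepsilon$ has loss of efficiency at most $R$, then for all $u\in\mathbb R$, $x>0$ and $0\le b\le B$,
\begin{equation}\label{star}
\limsup_{\varepsilon\to0}E_{u,b}\min\{|U_\varepsilon-u|,x\}^2\le R/\I(\vartheta_0,b).
\end{equation}
\end{lemma}

\textbf{Proof.} Under $P_{0,b}$ the Kalman--Bucy filter is $\d\hat\xi=p\Gamma(\d Z-\hat\xi\,\d t)$, and $\d\bar W=\sqrt p\,(\d Z-\hat\xi\,\d t)$ defines a Wiener process \cite{LS}. The map $Z\mapsto\bar W$ is linear and invertible. Adding $ug\,\d t$ to $\d Z$ adds $u\sqrt p\,e\,\d t$ to $\d\bar W$. This gives the likelihood ratio, with $\Delta=\int\sqrt p\,e\,\d\bar W$. The variance bound is the Cram\'er--Rao inequality.

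The Kullback--Leibler divergence ${\rm KL}(P_{1,b}\|P_{0,b})$ equals $\I/2$. One passes from $P_{0,b}$ to $P_{1,b}$ by giving $V$ the drift $\phi$ and $W$ the drift $\sqrt p\,(g-\int_0^tq\phi)$. Divergence does not increase under measurable maps, so \eqref{var} follows.

Under $\Pb_{\vartheta_0+\varepsilon u,b}$ the process $Z^\varepsilon$ has the same $\d W$ term as \eqref{Z}. Its drift depends on $V$ only and tends to $ug+\xi$ in $L^2(\d t\times\d\Pb)$. Conditioning on $V$ shows that the divergence of its law from $P_{u,b}$ tends to zero. Hence the laws converge in total variation. Since the loss in \eqref{star} is bounded and $\I(\cdot,b)$ is continuous, we obtain \eqref{star}. \hfill$\square$

\bigskip
\textbf{Level and slope estimators.} For an interval $J$ put $X_J=\int_J\d X$ and $x_J(\vartheta)=\int_JS\,\d t$. Then
\[
X_J=x_J(1+\varepsilon\eta_J),\qquad \eta_J=x_J^{-1}\int_J(S\xi\,\d t+\sigma\,\d W).
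\]
Whenever an estimating equation below is undefined or has no root in $[\alpha,\beta]$, the estimator is set equal to $\alpha$.

Under $\mathscr L$ there is $\tau_0=2^{-i_0}$ such that $|\dot x_{[0,\tau]}|\ge c\tau$ for $\tau\le\tau_0$. The \emph{level estimator} $\bar\vartheta_\tau$ solves $x_{[0,\tau]}(\vartheta)=X_\tau$. This is the preliminary estimator of \cite{KZ}. Its linearized error is the centered Gaussian variable
\begin{equation}\label{A}
A_\tau=\frac{x_{[0,\tau]}}{\dot x_{[0,\tau]}}\,\eta_{[0,\tau]},\qquad \Ex A_\tau^2\le C\big(\tau^{-1}+\mu([0,\tau])\big).
\end{equation}

Let $J^-,J^+$ be the left and right halves of $J$. The \emph{slope estimator} $\check\vartheta_J$ solves
\[
x_{J^+}(\vartheta)/x_{J^-}(\vartheta)=X_{J^+}/X_{J^-}.
\]
Let $\varphi_J$ be the continuous function which vanishes at the ends of $J$ and has derivative $S/x_{J^-}$ on $J^-$ and $-S/x_{J^+}$ on $J^+$. Then $0\le\varphi_J\le1$, and $\varphi_J\ge c$ on the second quarter $J^\circ$ of $J$. Integration by parts gives
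\[
d_J:=\frac{\partial}{\partial\vartheta}\ln\frac{x_{J^+}}{x_{J^-}}=\int_J\varphi_Jg'\,\d t ,
\]
so $c|J|\le|d_J|\le C|J|$ under $\mathscr S$. The linearized error of $\check\vartheta_J$ is
\[
D_J=\frac{\eta_{J^+}-\eta_{J^-}}{d_J}=\frac1{d_J}\Big(\int_J\varphi_Jq\,\d V-\int_J\varphi_J'p^{-1/2}\d W\Big).
\]
These centered Gaussian variables are \emph{independent for non-overlapping intervals}, and
\begin{equation}\label{D}
c\big(1+|J^\circ|\mu(J^\circ)\big)\le|J|^3\,\Ex D_J^2\le C\big(1+|J|\mu(J)\big).
\end{equation}
In the limit model, replacing $\eta_J$ by $x_J^{-1}\int_JS\,\d Z$ gives unbiased linear estimators of $u$ with errors $A_\tau$ and $D_J$.

\begin{lemma}\label{L2}
Fix $B$. Let $\theta$ be a fixed finite list of level estimators (under $\mathscr L$) and slope estimators (under $\mathscr S$), and let $D$ be the list of their linearized errors. Let $\Psi$ be a Borel function such that
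\[
\Psi(z_1+u,\dots,z_n+u)=\Psi(z)+u,\qquad|\Psi(z)|\le\max_i|z_i|,
\]
which is continuous outside finitely many hyperplanes $z_i-z_j=\gamma$ with $\gamma\ne0$. Then $\vartheta^\star_\varepsilon=\varepsilon\Psi(\theta/\varepsilon)$ satisfies
\[
\varepsilon^{-2}\Ex_{\vartheta,b}(\vartheta_\varepsilon^\star-\vartheta)^2-\Ex\Psi(D)^2\longrightarrow0,
\]
uniformly in $0\le b\le B$ and in $\vartheta$ from compact subsets of $\Theta$.
\end{lemma}

\textbf{Proof.} Put $D^\varepsilon=(\theta-\vartheta)/\varepsilon$, so that $(\vartheta^\star_\varepsilon-\vartheta)/\varepsilon=\Psi(D^\varepsilon)$. If all the $|\eta_J|$ involved are at most $\varepsilon^{-1/4}$, Taylor's formula gives $D^\varepsilon-D=O(\varepsilon^{1/2})$. The opposite event has probability smaller than any power of $\varepsilon$, and $\theta$ is bounded. So $D^\varepsilon-D\to0$ in $L^4$, uniformly.

A centered Gaussian density is at most $1/|x|$ at the point $x$, whatever its variance. Hence, with probability uniformly close to one, $D$ lies in a fixed compact set disjoint from the hyperplanes. Therefore $\Psi(D^\varepsilon)-\Psi(D)\to0$ in probability, uniformly. This difference is bounded in $L^4$, so it tends to zero in $L^2$. \hfill$\square$

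\bigskip
\textbf{Quiet intervals.} Let $\mathcal D_j$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-j}$; we call $j$ their \emph{rank}. A dyadic interval $Q$ is \emph{quiet} if $|Q|\mu(Q)\le1$. Let $n_j$ be the number of quiet intervals of rank $j$, and put
\[
h_j=8^{-j}n_j,\qquad H=\sum_{j\ge0}h_j=\sum_{Q\ {\rm quiet}}|Q|^3\le\frac43 .
\]
Both halves of a quiet interval are quiet, so $n_{j+1}\ge2n_j$. Let $N$ be the least positive integer with $2^N\ge B/\min_{\vartheta,t}y_t(\vartheta)$. All intervals of rank at least $N$ are quiet. Let $[0,\tau_b]$ be the longest quiet interval starting at zero.

\begin{lemma}\label{L3}
We have
\begin{align}
\I(\vartheta,b)&\le C\big(H+g(0)^2\tau_b\big),\label{IH}\\
\sum_{Q\in\mathcal D_j}|Q|^3\big(1+|Q|\mu(Q)\big)^{-3/2}&\le C\sum_{n\ge0}2^{-n}h_{j+n}.\label{pack}
\end{align}
\end{lemma}

\textbf{Proof.} In \eqref{var} take $\phi=\phi_1+\phi_2$, where $\phi_1$ serves the function $g-g(0)$ and $\phi_2$ the constant $g(0)$. The right side is at most twice the sum of the two separate costs.

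Cut $[0,1]$ from left to right into intervals $E_i$ with $|E_i|\mu(E_i)=1$, except that this product may be smaller on the last one. There are finitely many, since $q$ is bounded. On the last interval put $\phi_1=0$. On the others put $\phi_1=q\,\delta_i/\mu(E_i)$, where $\delta_i$ is the increment of $g$ over $E_i$. Then $\int_0^tq\phi_1=g(t)-g(0)$ at the left end of each $E_i$, and the two sides differ by at most $C|E_i|$ on $E_i$. Also $\int_{E_i}\phi_1^2\le C|E_i|^3$. So the cost is at most $C\sum|E_i|^3$. Each $E_i$ contains a dyadic interval of length at least $|E_i|/4$, which is quiet. Hence this sum is at most $CH$.

If $\tau_b=1$, put $\phi_2=0$. Otherwise $E=[0,2\tau_b]$ is not quiet, and we put $\phi_2=g(0)q\1_E/\mu(E)$. In both cases the cost is at most $Cg(0)^2\tau_b$. This proves \eqref{IH}.

For $Q\in\mathcal D_j$ let $n=n(Q)\ge0$ be the least integer with $2|Q|\mu(Q)\le4^n$. Then $1+|Q|\mu(Q)\ge4^n/8$. At least half of the $2^n$ subintervals of $Q$ of rank $j+n$ have $\mu$-measure at most $2^{1-n}\mu(Q)$, and these are quiet. Thus
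\[
\sum_{Q\in\mathcal D_j:\ n(Q)=n}|Q|^3\le2\cdot4^nh_{j+n}.
\]
Multiplying by $C8^{-n}$ and summing over $n$ gives \eqref{pack}. \hfill$\square$

\section{Weighted slope estimator}

Suppose that $\mathscr S$ holds. Divide each dyadic interval $J$ into $32$ equal parts $J_1,\dots,J_{32}$. We \emph{accept} $J$ if
\[
\max_i\check\vartheta_{J_i}-\min_i\check\vartheta_{J_i}\le\varepsilon|J|^{-3/2}.
\]
Define the estimator
\begin{equation}\label{est1}
\vartheta_\varepsilon^\star=\frac{\sum_J|J|^3\,\check\vartheta_{J_1}}{\sum_J|J|^3},
\end{equation}
where the sums run over all accepted intervals of rank at most $2N$. If there are none, put $\vartheta_\varepsilon^\star=\check\vartheta_{[0,1]}$.

By Lemma \ref{L2} we may work with the linearized errors. Let $\chi_J$ be the indicator of the event $\max_iD_{J_i}-\min_iD_{J_i}\le|J|^{-3/2}$, and put $v_J=1+\min_i|J_i^\circ|\mu(J_i^\circ)$. The intervals $J_i^\circ$ are dyadic, so \eqref{pack} at rank $j+7$ gives
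\begin{equation}\label{pack2}
\sum_{J\in\mathcal D_j}|J|^3v_J^{-3/2}\le C\sum_{n\ge0}2^{-n}h_{j+n},\qquad\sum_{j\ge0}\sum_{J\in\mathcal D_j}|J|^3v_J^{-3/2}\le CH .
\end{equation}

\begin{lemma}\label{L4}
Under $\mathscr S$, for every dyadic interval $J$,
\begin{equation}\label{sel}
\Ex\chi_J+\Ex\chi_J\big(|J|^{3/2}D_{J_1}\big)^4\le Cv_J^{-12}.
\end{equation}
There is $c_0>0$ such that, for every quiet $J$ and $0<x\le1$,
\begin{equation}\label{sel2}
\Pb\big(\chi_J=1,\ 0<|J|^{3/2}D_{J_1}\le x\big)\ge c_0x .
\end{equation}
\end{lemma}

\textbf{Proof.} The $32$ variables $|J|^{3/2}D_{J_i}$ are independent centered Gaussians. Write the one with the least variance as $s\zeta$, where $\zeta\sim\mathcal N(0,1)$. By \eqref{D}, $s^2\ge cv_J$. Given $\zeta$, each of the others falls within distance $1$ of $s\zeta$ with probability at most $1/s$. So the left side of \eqref{sel} is at most
\[
2s^{-31}\,\Ex(1+s|\zeta|)^4\le Cs^{-27}\le Cv_J^{-12}.
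\]
If $J$ is quiet, all the variances lie in $[c,C]$. The joint density is then bounded below on $[0,1]^{32}$, which gives \eqref{sel2}. \hfill$\square$

\begin{theorem}\label{T1}
Let $\mathscr R$ and $\mathscr S$ hold, and let $\dot f(\vartheta,0)=0$ for all $\vartheta$. Then
\[
1<\rho(B)\le C\qquad\text{for all }B>0 .
\]
The estimator \eqref{est1} has loss of efficiency at most $C$ at every $\vartheta_0\in\Theta$.
\end{theorem}

\textbf{Proof.} \emph{Upper bound.} Here $g(0)=0$, so $\I\le CH$ by \eqref{IH}. It suffices to prove $\Ex\Psi^2\le C/H$, where $\Psi$ is the linearized error of \eqref{est1}. If some interval is accepted, then
\[
\Psi=\frac{\Sigma_1}{\Sigma_0},\qquad\Sigma_0=\sum_J|J|^3\chi_J,\qquad\Sigma_1=\sum_J\zeta_J,\qquad\zeta_J=|J|^3\chi_JD_{J_1},
\]
with sums over all dyadic intervals of rank at most $2N$.

We start with the numerator. The variable $\zeta_J$ is symmetric and depends only on the increments of $V,W$ on $J$. By \eqref{sel}, $\|\zeta_J\|_4\le C|J|^{3/2}v_J^{-3}$. Hence $R_J=\sum_{Q\subseteq J}|\zeta_Q|$ satisfies
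\[
\|R_J\|_4\le C\sum_{n\ge0}2^n(2^{-n}|J|)^{3/2}\le C|J|^{3/2}.
\]
Expand $\Sigma_1^4$. In each product, group the four factors according to which of the maximal intervals of the product contains them. Different groups are independent, and a group with one factor has mean zero. Only the products with one group of four or two groups of two remain. By H\"older's inequality and \eqref{pack2},
\begin{align*}
\Ex\Sigma_1^4&\le4\sum_J\Ex|\zeta_J|R_J^3+12\Big(\sum_J\Ex|\zeta_J|R_J\Big)^2\\
&\le C\sum_J|J|^6v_J^{-3}+C\Big(\sum_J|J|^3v_J^{-3}\Big)^2\le CH^2 .
\end{align*}

We turn to the denominator. The maximal quiet intervals have rank at most $N$, and the cubes of their lengths add up to $3H/4$. For $0\le n\le N$, cut each of them into $2^n$ equal parts. These parts are quiet and do not overlap. Their weights $|J|^3$ add up to $w_n=4^{-n}\cdot3H/4$, and each weight is at most $2^{-n}w_n$. By \eqref{sel2} and Hoeffding's inequality,
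\[
\Pb(\Sigma_0<c_0w_n/2)\le\exp(-c_0^22^{n-1}).
\]
Let $\mathbb A=\{\Sigma_0\ge c_0w_N/2\}$. Summing over $n$ gives $\Ex\Sigma_0^{-4}\1_{\mathbb A}\le CH^{-4}$. By the Cauchy--Schwarz inequality, $\Ex\Psi^2\1_{\mathbb A}\le C/H$.

Finally, $|\Psi|$ is at most the largest of the $|D_J|$ in use, so $\|\Psi\|_4\le2^{CN}$ by \eqref{D}. The complement of $\mathbb A$ therefore contributes at most $2^{CN}\exp(-c2^N)\le C$. Since $H\le4/3$, the upper bound follows.

\medskip
\emph{Strict inequality.} Suppose that $\rho(B)\le1$. Take $b_0=0$ and $b_1=B\1_{[0,1/2]}$. For $b=b_i$, let $\I_i$ be the information and $T_i=\Delta/\I_i$ the MLE in the limit model.

Give $u$ the prior density $\varpi(u)=K^{-1}\cos^2(\pi u/2K)$ on $[-K,K]$, whose Fisher information is $\pi^2/K^2$. Write $\mathbb E_i$ for the joint expectation over $(u,Z)$ when $b=b_i$. Take an estimator with loss at most $1+1/K$ and clip $U_\varepsilon$ to $[-K,K]$. By \eqref{star} and the reverse Fatou lemma, for small $\varepsilon$ this gives a statistic $U$ with
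\[
\mathbb E_i(U-u)^2\le(1+2/K)/\I_i,\qquad i=0,1 .
\]
Integration by parts in $u$, as in the van Trees inequality \cite{GL}, gives
\[
\mathbb E_i\,(U-u)\big(\I_i(T_i-u)+\varpi'(u)/\varpi(u)\big)=1 .
\]
Hence $\mathbb E_i(U-u)(T_i-u)=1/\I_i+O(1/K)$. Since $\mathbb E_i(T_i-u)^2=1/\I_i$, we get $\mathbb E_i(U-T_i)^2=O(1/K)$ as $K\to\infty$.

Put $Z^0_t=Z_t-u\int_0^tg$. The law of $(u,Z^0)$ is $\varpi\otimes P_{0,b_i}$, and $P_{0,b_0}$, $P_{0,b_1}$ are fixed equivalent measures. So $U-T_1\to0$ in probability for $i=0$ as well. But $T_0-T_1$ is a function of $Z^0$ which does not depend on $K$. Therefore $T_0=T_1$ almost surely.

Now $T_0=\I_0^{-1}\int_0^1pg\,\d Z$. With $G(t)=\int_t^1pg\,\d s$ we have
\[
E_{0,b_1}T_1Z_t=\frac1{\I_1}\int_0^tg\,\d s,\qquad E_{0,b_1}T_0Z_t=\frac1{\I_0}\int_0^t\Big(g(s)+\int_0^sq^2G\Big)\d s .
\]
Thus $\int_0^sq^2G=(\I_0/\I_1-1)g(s)$ for all $s$. The function $g$ is strictly monotone and $g(0)=0$, so $G$ has no zeros on $[0,1)$. On $[1/2,1]$ the left side is then a nonzero constant, while the right side is either zero or strictly monotone. This is a contradiction. \hfill$\square$

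\section{Averaged level estimator}

Let $f(\vartheta,t)=\vartheta f_t$, $a(\vartheta,t)=a_t$ and $\alpha>0$, so that $g=1/\vartheta$. We pass to the time
\[
r=\int_0^tf_s^2y_s^2\sigma(s)^{-2}\d s\in[0,\Lambda],
\]
with inverse $t(r)$, and use the weighted level estimators
\[
\tilde\vartheta_r=\frac1r\int_0^{t(r)}\frac{f_sy_s}{\sigma(s)^2}\,\d X_s .
\]
Their normalized errors are exactly
\[
\tilde A_r=\frac{\tilde\vartheta_r-\vartheta}\varepsilon=\frac1r\Big(\tilde W_r+\int_0^r\tilde\xi_x\,\d x\Big).
\]
Here $\tilde W$ is a Wiener process, and $\tilde\xi_r=\vartheta\xi_{t(r)}$ is an independent Gaussian martingale with variance $m(r)\le CB^2r$. The limit model becomes $\d\tilde Z_r=(u+\tilde\xi_r)\d r+\d\tilde W_r$.

Fix an integer $K\ge2$. For large $B$ put
\[
z^2=2(1+K^{-1})\ln B,\qquad\mathcal G=\{\Lambda e^{-j/K}:j\ge0\},\qquad\mathcal G_B=\Big\{r\in\mathcal G:r\ge\frac1{B\ln B}\Big\}.
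\]
Following Lepski, let $\hat r$ be the largest $r\in\mathcal G_B$ such that
\[
|\tilde\vartheta_{r_1}-\tilde\vartheta_{r_2}|\le\varepsilon z/\sqrt{r_1}\qquad\text{for all }r_1\le r_2\le r\text{ in }\mathcal G_B .
\]
To reach the exact constant we average over a range of shorter intervals:
\begin{equation}\label{est2}
\vartheta_\varepsilon^\star=K^{-3}\sum_{i=0}^{K^3-1}\tilde\vartheta_{\hat re^{-i/K}} .
\end{equation}

\begin{theorem}\label{T2}
Let $\mathscr R$ hold with $f(\vartheta,t)=\vartheta f_t$, $a(\vartheta,t)=a_t$ and $\alpha>0$. Then
\[
\lim_{B\to\infty}\frac{\rho(B)}{\ln B}=2\kappa,
\]
where $\kappa$ is given by \eqref{kappa}. The estimators \eqref{est2} approach this constant when first $B\to\infty$ and then $K\to\infty$.
\end{theorem}

\textbf{Proof.} \emph{Upper bound.} Take $\phi=0$ and $\phi=gq\1_{[0,t(r)]}/\mu([0,t(r)])$ in \eqref{var}. This gives $\I\le\Lambda$ and $\I\le r+1/m(r)$. Let $r_0$ be the largest $r\le\Lambda$ with $rm(r)\le K$, and let $r_*$ be the largest point of $\mathcal G$ not exceeding $r_0$. Then
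\begin{equation}\label{Ir}
\I\le(1+K^{-1})r_0\le e^{2/K}r_* .
\end{equation}
For large $B$ we have $r_*\ge c/B$, so $r_*\in\mathcal G_B$. For $r_1\le r_2\le r_*$,
\begin{equation}\label{incr}
\Ex\tilde A_{r_1}^2\le\frac{1+K}{r_1},\qquad\Ex(\tilde A_{r_1}-\tilde A_{r_2})^2\le\frac1{r_1}+\frac K{r_*}.
\end{equation}
Indeed, the $\tilde W$ part of the difference has variance $1/r_1-1/r_2$. The $\tilde\xi$ parts are integrals with respect to $\d\tilde\xi$ over $[0,r_*]$ of kernels bounded by one. Write $\Psi=(\vartheta^\star_\varepsilon-\vartheta)/\varepsilon$.

Suppose first that $\hat r=r<r_*$. Then the defining inequality fails for $r_2=re^{1/K}\le r_*$ and some $r_1\le r$. By \eqref{incr},
\[
\Pb(\hat r=r)\le2|\mathcal G_B|\,B^{-(1+1/K)/(1+Kr/r_*)}.
\]
For every $n>1$, H\"older's inequality gives
\[
r_*\Ex\Psi^2\1_{\{\hat r=r\}}\le C_{K,n}\,\frac{r_*}r\,\Pb(\hat r=r)^{1-1/n}.
\]
If $r\ge r_*/K^3$, then $r_*/r\le K^3$ and the power of $B$ is at most $B^{-1/K}$. Otherwise $r_*/r\le\Lambda B\ln B$ and the power of $B$ is at most $B^{-(1+1/K)/(1+1/K^2)}$, whose exponent is less than $-1$. There are $O(K\ln B)$ values of $r$. Taking $n$ large, we obtain $r_*\Ex\Psi^2\1_{\{\hat r<r_*\}}\to0$ as $B\to\infty$, uniformly in $\vartheta$ and $b$.

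Suppose now that $\hat r\ge r_*$. Put $r^*=e^Kr_*$ and $F=\tilde A_{r^*}-\tilde A_{r_*}$, with $F=0$ if $r^*>\Lambda$. Let $M$ be the maximum of $|\tilde A_r|$ over $r\in\mathcal G\cap[r_*e^{-K^2},r_*]$. By \eqref{incr}, $r_*\Ex M^2\le C_K$. The indices $r$ in the sum \eqref{est2} are of three kinds.
\begin{itemize}
\item If $r\le r_*$, then $|\tilde A_r|\le M$.
\item If $r_*<r<r^*$, then $|\tilde A_r|\le M+z/\sqrt{r_*}$. There are at most $K^2$ such indices.
\item If $r\ge r^*$, then $\hat r\ge r^*$. Hence $|F|\le z/\sqrt{r_*}$ and $|\tilde A_r|\le M+|F|+z/\sqrt{r^*}$.
\end{itemize}
Consequently
\[
|\Psi|\1_{\{\hat r\ge r_*\}}\le M+|F|\1_{\{|F|\le z/\sqrt{r_*}\}}+\big(K^{-1}+e^{-K/2}\big)\frac z{\sqrt{r_*}} .
\]
The variable $F$ is centered Gaussian. By \eqref{kappa}, the middle term has second moment at most $\kappa z^2/r_*$, whatever the variance of $F$. Together with \eqref{Ir} this yields
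\[
\limsup_{B\to\infty}\ \sup_{\vartheta,b}\frac{\I\,\Ex\Psi^2}{\ln B}\le2e^{2/K}(1+K^{-1})\big(\sqrt\kappa+K^{-1}+e^{-K/2}\big)^2 .
\]
The right side tends to $2\kappa$ as $K\to\infty$.

\medskip
\emph{Lower bound.} Put $L=\ln B$ and consider an estimator with loss $R$. We may suppose that $R\le L^2$. Fix $\delta\in(0,1)$, and let $x_*$ be a maximizer in \eqref{kappa}. Let $\tau=L/B$ and define $r$ by $t(r)=\tau$, so that $r\asymp L/B$. Take $b_1=B\1_{[\tau,\tau+d]}$, with $d$ chosen so that
\[
u:=\tilde\xi_\Lambda\sim\mathcal N\Big(0,\ \frac{2(1-\delta)L}{rx_*^2}\Big).
\]
This variance is of order $B$, and therefore $d\asymp1/B$. We have $\I(\vartheta_0,0)=\Lambda$. Also $\I(\vartheta_0,b_1)\ge r$, because $\tilde A_r$ has variance $1/r$.

Let $Q$ be the conditional law of $\tilde Z$ under $P_{0,b_1}$, given the path $\tilde\xi$. It is a shift of $P_{u,0}$ with squared Cameron--Martin norm
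\[
\int_0^\Lambda(\tilde\xi_x-u)^2\d x=ru^2+\omega,\qquad\Ex\omega\le Cd\,\Ex u^2=O(1).
\]
On the event $\mathbb A=\{ru^2\le2(1-\delta)L,\ \omega\le\delta L\}$ this squared norm is at most $(2-\delta)L$. By \eqref{star},
\[
\limsup_{\varepsilon\to0}P_{u,0}\big(|U_\varepsilon-u|>r^{-1/2}\big)\le Rr/\Lambda\le CL^3/B .
\]
Let $\Phi$ be the standard normal distribution function. On $\mathbb A$ the Neyman--Pearson lemma gives
\[
\limsup_{\varepsilon\to0}Q\big(|U_\varepsilon-u|>r^{-1/2}\big)\le\Phi\Big(\sqrt{(2-\delta)L}+\Phi^{-1}(CL^3/B)\Big).
\]
This tends to zero as $B\to\infty$, since $\Phi^{-1}(CL^3/B)\sim-\sqrt{2L}$. So the estimator is close to $u$, although the true local parameter is $0$. Apply \eqref{star} to $P_{0,b_1}$ with $x^2=2L/r$, and use Fatou's lemma:
\[
R\ge(1-o(1))\,\Ex\big(\sqrt r\,|u|-1\big)_+^2\1_{\mathbb A}=(1-o(1))\,2(1-\delta)\kappa L .
\]
Since $\delta$ is arbitrary, the theorem is proved. \hfill$\square$

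\section{Projection estimator}

Suppose that both $\mathscr L$ and $\mathscr S$ hold. Either term of \eqref{IH} may now dominate, so level and slope estimators must be combined. Put $\ell=C_0N$. The constants $C_0,C_1$ are chosen in the proof below. The \emph{level intervals} are
\[
\mathcal K_\tau=\Big[\bar\vartheta_\tau-C_1\varepsilon\sqrt{\ell/\tau},\ \bar\vartheta_\tau+C_1\varepsilon\sqrt{\ell/\tau}\Big],\qquad\tau=\tau_0,\ \tau_0/2,\ \dots,\ 2^{-N}.
\]
For $0\le j\le N$, let $M_j$ be the number of intervals of rank $j$ accepted by the rule of Section 3. Put $k_j=\lfloor M_j/2-\sqrt{\ell M_j}\rfloor$. The \emph{slope interval} $\mathcal C_j$ runs from the $k_j$-th smallest to the $k_j$-th largest of the values $\check\vartheta_{J_1}$ over these accepted $J$. If $k_j<1$, put $\mathcal C_j=\mathbb R$.

The estimator $\vartheta_\varepsilon^\star$ is obtained by starting from $\bar\vartheta_{\tau_0}$ and projecting successively onto
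\begin{equation}\label{est3}
\mathcal K_{\tau_0},\ \mathcal K_{\tau_0/2},\ \dots,\ \mathcal K_{2^{-N}},\ \mathcal C_0,\ \dots,\ \mathcal C_N .
\end{equation}

\begin{theorem}\label{T3}
Let $\mathscr R$, $\mathscr L$ and $\mathscr S$ hold. For suitable $C_0,C_1$ and all large $B$, the projection estimator has loss of efficiency at most $C\ln^3B$ at every $\vartheta_0\in\Theta$.
\end{theorem}

\textbf{Proof.} Every interval in \eqref{est3} contains one of the preliminary estimators, so the result lies between the smallest and the largest of them. The only discontinuities come from the acceptance rule. Thus Lemma \ref{L2} applies. From now on we apply the construction to the linearized errors, with $\varepsilon=1$, and denote the result by $\Psi$. The true value is $0$.

\emph{Coverage.} By \eqref{A}, we can choose $C_1$ so that $\Pb(0\notin\mathcal K_\tau)\le2e^{-\ell}$ for $\tau\le\min(\tau_0,\tau_b)$. Given $(\chi_J)_{J\in\mathcal D_j}$, the signs of the $D_{J_1}$ are independent and symmetric. Let $M_j^\pm$ count the accepted intervals with each sign. By Hoeffding's inequality,
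\begin{equation}\label{sign}
M_j^\pm\ge M_j/2-\sqrt{\ell M_j}
\end{equation}
with probability at least $1-2e^{-2\ell}$. On this event $0\in\mathcal C_j$.

\emph{Choice of a rank.} The constants $C_2,C_3\ge1$ below do not depend on $C_0$. Let $j_*$ be the first rank with $n_{j_*}\ge C_3^2\ell$. Since $n_N=2^N$, we have $j_*\le N$ for large $B$. Let $j$ maximize $h_j$ over $j\ge j_*$. Then $j\le N$, because $h_i=4^{-i}$ for $i\ge N$. Also $n_j\ge C_3^2\ell$. We claim that
\begin{equation}\label{Hh}
H\le C\ell^2h_j .
\end{equation}
The ranks $i\ge j_*$ contribute at most $(N+2)h_j$ to $H$. If $i<j_*$ and $n_i\ge1$, then $2^{j_*-1-i}\le n_{j_*-1}<C_3^2\ell$ and $h_i\le4^{j_*-i}h_{j_*}$. Summing this geometric series proves \eqref{Hh}.

\emph{Length of $\mathcal C_j$.} By \eqref{sel}, \eqref{pack2} and the choice of $j$,
\[
\Ex M_j\le C8^j\sum_{n\ge0}2^{-n}h_{j+n}\le Cn_j .
\]
The variable $M_j$ is a sum of independent indicators. By Chernoff's bound there is $C_2$, not depending on $C_3$, with $\Pb(M_j>C_2n_j)\le e^{-n_j}\le e^{-\ell}$. Put
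\[
C_3=\frac{4\sqrt{C_2}+8}{c_0},\qquad x=C_3\sqrt{\ell/n_j}\le1 .
\]
By \eqref{sel2}, the number of accepted $J\in\mathcal D_j$ with $0<D_{J_1}\le x8^{j/2}$ has mean at least $c_0xn_j$. Except with probability $e^{-c_0xn_j/8}\le e^{-\ell}$, this number is at least $c_0xn_j/2$. If $M_j\le C_2n_j$, then $c_0xn_j/2\ge2\sqrt{\ell M_j}+2$. Together with \eqref{sign}, this shows that at least
\[
M_j/2+\sqrt{\ell M_j}+2\ge M_j+1-k_j
\]
of the accepted values do not exceed $x8^{j/2}$. Hence $k_j\ge1$ and the right end of $\mathcal C_j$ is at most $x8^{j/2}$. The left end is treated symmetrically. On these events, by \eqref{Hh},
\[
|\mathcal C_j|^2\le4x^28^j=4C_3^2\ell/h_j\le C\ell^3/H .
\]

\emph{Conclusion.} All the events above hold simultaneously, except with probability $CNe^{-\ell}$. When they hold, the interval $\mathcal K_{\min(\tau_0,\tau_b)}$ and all later intervals in \eqref{est3} contain zero. Projection onto such an interval does not increase the absolute value, and makes it at most the length of the interval. Therefore
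\[
\Psi^2\le C\min\big(\ell/\tau_b,\ \ell^3/H\big).
\]
As before $\|\Psi\|_4\le2^{CN}$, with $C$ independent of $C_0$. For $C_0$ large, the exceptional event contributes at most $C$ to $\Ex\Psi^2$. Now \eqref{IH} gives $\I\,\Ex\Psi^2\le C\ell^3\le C\ln^3B$. \hfill$\square$

\section{On the lower bound of order $\ln^3B$}

We show that the power in Theorem \ref{T3} cannot be reduced. The mechanism is as follows. On an interval of length $n/\lambda$, state noise of intensity $\lambda$ can imitate a noiseless trend with a wrong slope of size $\lambda^{3/2}$, at a Kullback--Leibler cost of order $n$. If that interval were really free of state noise, this slope would amount to $n^{3/2}$ standard errors. The imitation cannot be ruled out when $n$ is a small multiple of $\ln B$.

\begin{theorem}\label{T4}
Let $\mathscr R$ hold. Suppose that $g(\vartheta_0,0)\ne0$ and that $g(\vartheta_0,\cdot)$ is not constant. Then at the point $\vartheta_0$, for all large $B$,
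\[
\rho(B)\ge c\ln^3B .
\]
\end{theorem}

\textbf{Proof.} Choose $t_0\in(0,1)$ with $g'(t_0)\ne0$. Put
\[
\lambda^3=\frac B{\max_ty_t(\vartheta_0)},\qquad n=\delta\ln\lambda,\qquad J=[t_0,\ t_0+n/\lambda],
\]
where $\delta>0$ is chosen below. We take $B$ so large that $n\ge1$, $J\subset(1/\lambda,1)$ and $|g'|\ge|g'(t_0)|/2$ on $J$. Define $b_i=q_i\,y(\vartheta_0)\le B$, $i=0,1$, by the table
\[
\begin{array}{c|cccc}
&[0,\lambda^{-3}]&(\lambda^{-3},\lambda^{-1}]&J&\text{elsewhere}\\ \hline
q_0&0&0&\lambda&\lambda^3\\
q_1&\lambda^3&0&0&\lambda^3
\end{array}
\]
The variance bounds \eqref{A} and \eqref{D} for $A_{1/\lambda}$ and $D_J$ use only $g(0)\ne0$ and the lower bound for $|g'|$ on $J$. So Lemma \ref{L1} gives
\begin{equation}\label{I01}
\I(\vartheta_0,b_0)\ge c/\lambda,\qquad\I(\vartheta_0,b_1)\ge cn^3/\lambda^3 .
\end{equation}

Under $P_{0,b_1}$ we have
\[
\xi_t=\xi^0_t+\int_0^tq_0\1_{J^c}\,\d V,\qquad\xi^0_t=\lambda^3V_{t\wedge\lambda^{-3}},
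\]
and the two terms are independent. Here $\xi_1^0\sim\mathcal N(0,\lambda^3)$ and $\Ex\int_0^1(\xi^0_t-\xi^0_1)^2\d t=1/2$. Hence the event
\[
\mathbb A=\Big\{\lambda^{3/2}\le|\xi_1^0|\le2\lambda^{3/2},\quad\int_0^1(\xi^0_t-\xi^0_1)^2\d t\le10\Big\}
\]
has probability at least $1/5$. Fix a path $\xi^0$ in $\mathbb A$. Let $Q$ be the conditional law of $Z$ given this path, and put $u=\xi_1^0/g(0)$. We claim that
\begin{equation}\label{KL}
{\rm KL}(Q\,\|\,P_{u,b_0})\le C_*n,
\end{equation}
where $C_*$ does not depend on $\delta$, $B$ or the path.

To prove this, take independent Wiener processes $V,W$ and define a continuous process $\psi$ by
\[
\psi_t=ug(t)-\xi_t^0\quad(t\le1/\lambda),\qquad\d\psi_t=-q_0\psi_t\,\d t+q_0\1_J\,\d V_t\quad(t>1/\lambda).
\]
Let $\phi_t=0$ for $t\le1/\lambda$, and $\phi_t=-\psi_t-ug'(t)/q_0(t)$ for $t>1/\lambda$. Put
\[
\d V^*=\d V+\phi\,\d t,\qquad\d W^*=\d W-\sqrt p\,\psi\,\d t .
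\]
Then
\[
ug(t)+\int_0^tq_0\,\d V^*=\xi_t^0+\int_0^tq_0\1_{J^c}\,\d V+\psi_t .
\]
Indeed, for $t\le1/\lambda$ this is the definition of $\psi$, and afterwards both sides have differential $q_0\,\d V-q_0\psi\,\d t$. Consider equation \eqref{Z} with parameters $(u,b_0)$. Driven by $(V,W)$, it produces the law $P_{u,b_0}$. Driven by $(V^*,W^*)$, it produces $Q$, because the drift of $W^*$ cancels $\psi$.

The law of a Wiener process with an added adapted drift $\upsilon$ has divergence at most $\frac12\Ex\int|\upsilon|^2\d t$ from Wiener measure \cite[Proposition 1]{Le}. Therefore
\begin{equation}\label{KL2}
{\rm KL}(Q\,\|\,P_{u,b_0})\le\frac12\Ex\int_0^1(\phi^2+p\psi^2)\,\d t\le C\int_0^1\Ex\psi_t^2\,\d t+Cu^2\int_{1/\lambda}^1\frac{\d t}{q_0^2}.
\end{equation}
Since $u^2\le C\lambda^3$, the last term is at most $C\lambda^3(n\lambda^{-3}+\lambda^{-6})\le Cn$. For $t\le1/\lambda$ we have $\psi_t=u(g(t)-g(0))+\xi_1^0-\xi_t^0$. Hence
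\[
\int_0^{1/\lambda}\psi_t^2\,\d t\le C,\qquad\psi_{1/\lambda}^2\le C\lambda .
\]
For $t>1/\lambda$ we have $q_0\ge\lambda$, so $\frac{\d}{\d t}\Ex\psi_t^2\le-2\lambda\Ex\psi_t^2+\lambda^2\1_J$. Integration gives
\[
2\lambda\int_{1/\lambda}^1\Ex\psi_t^2\,\d t\le C\lambda+n\lambda .
\]
Substituting these bounds in \eqref{KL2} proves \eqref{KL}.

Now set $\delta=1/(4C_*)$ and consider an estimator with loss $R$. We may suppose that $R\le\ln^4B$. Let $\mathbb B_\varepsilon=\{|U_\varepsilon-u|>|u|/2\}$. By \eqref{star} and \eqref{I01}, for large $B$,
\[
\limsup_{\varepsilon\to0}P_{u,b_0}(\mathbb B_\varepsilon)\le\frac{CR\lambda}{u^2}\le\frac{CR}{\lambda^2}<\frac1\lambda .
\]
For any event $\mathbb B$ and probability measures $P,Q$ one has $Q(\mathbb B)\ln(1/P(\mathbb B))\le{\rm KL}(Q\|P)+\ln2$. Hence
\[
\limsup_{\varepsilon\to0}Q(\mathbb B_\varepsilon)\le\frac{C_*n+\ln2}{\ln\lambda}\le\frac12 .
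\]
Outside $\mathbb B_\varepsilon$ we have $|U_\varepsilon|\ge x:=\lambda^{3/2}/(2|g(0)|)$. Integrating over the paths in $\mathbb A$ and using Fatou's lemma, we get
\[
\liminf_{\varepsilon\to0}P_{0,b_1}(|U_\varepsilon|\ge x)\ge1/10 .
\]
Finally, \eqref{star} for $P_{0,b_1}$ and \eqref{I01} give
\[
R\ge\frac{x^2}{10}\,\I(\vartheta_0,b_1)\ge cn^3\ge c\ln^3B .
\]
The theorem is proved. \hfill$\square$

\section{Three Examples}

Let $f_t,a_t$ be positive and twice continuously differentiable, let $\sigma$ be continuous and positive, and let $\alpha>0$. The first two systems are those of \cite[Section 6]{KZ}.

\medskip
\textbf{Example 1.} For $f(\vartheta,t)=\vartheta f_t$ and $a(\vartheta,t)=a_t$ we have $g=1/\vartheta$. Theorem \ref{T2} gives $\rho(B)=(2\kappa+o(1))\ln B$.

\medskip
\textbf{Example 2.} For $f(\vartheta,t)=f_t$ and $a(\vartheta,t)=\vartheta a_t$ we have $g=\int_0^ta_s\,\d s$. By Theorem \ref{T1}, exact efficiency is impossible for every $B>0$, but the loss stays bounded as $B\to\infty$. In \cite{KZ} this example has the slower preliminary estimator. It is nevertheless the one less affected by ignorance of $b$.

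\medskip
\textbf{Example 3.} For $f(\vartheta,t)=\vartheta f_t$ and $a(\vartheta,t)=\vartheta a_t$ we have $g=1/\vartheta+\int_0^ta_s\,\d s$. Both $\mathscr L$ and $\mathscr S$ hold. Theorems \ref{T3} and \ref{T4} give $\rho(B)\asymp\ln^3B$, already for $f_t=a_t=\sigma(t)=1$.

\section{Discussion}

The estimators above are nonlinear even in the limit model, and this is necessary. Suppose that $\mathscr S$ holds, and consider an unbiased linear estimator $\int_0^1w\,\d Z$, for instance the MLE computed with a guessed $b$. With $\phi(t)=\int_t^1w\,\d s$, its variance is $\int(\phi'^2/p+q^2\phi^2)\,\d t$. Suppose that this is at most $R/\I$ for $b=B\1_{[0,1/2]}$ and for $b=B\1_{[1/2,1]}$. In both cases $\I\ge c$ by \eqref{D}, so $\|\phi'\|_2^2\le CR$ and $\|\phi\|_2^2\le CR/B^2$. Unbiasedness means $g(0)\phi(0)+\int g'\phi\,\d t=1$. Since $\phi(1)=0$,
\[
c\le\max_t\phi(t)^2\le2\|\phi\|_2\|\phi'\|_2\le CR/B .
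\]
Thus such a rule loses a factor of order at least $B$.

\medskip
The horizon $1$ was chosen for convenience. After a change of time the results apply to any fixed interval $[0,t]$, with constants $c,C$ depending on $t$ and the same $\kappa$. In particular, the lower bounds hold at each fixed time for any estimator-process.

\medskip
Some questions are not settled here. The constants in Theorems \ref{T1}, \ref{T3} and \ref{T4} are not sharp, and the acceptance rule was chosen to simplify the proofs. We do not know whether the upper bounds of Theorems \ref{T1} and \ref{T3} persist when $g'$ has zeros. Our least favourable functions $b$ switch abruptly between small and large values, so the price may be lower for smoother classes. The corresponding price for estimating the conditional expectation of $Y_t$ is not treated.

\end{document}
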